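# A Sharp Spectral Threshold for Convergence and Inverse Problems of $L^p$-Based Gradual Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted gradual semantics lowers the weight $w$ of an argument to $g(w,s)$, where $s$ aggregates the degrees of its attackers. For $L^p$ aggregation and the single function $g(w,s)=w/(1+s)$, Libman, Oren and Yun proved convergence and solved four inverse problems.

We determine how far their theorem extends. Let $g$ be monotone and locally Lipschitz in $s$, and satisfy mild normalisation conditions. We define an explicit number $\Gamma_p(r)$ that governs the class of non-negative attack matrices of $L^p$ spectral radius at most $r$. If $\Gamma_p(r)<1$, the semantics converges on the whole class, its worst-case rate is exactly $\Gamma_p(r)$, and it solves the four problems and a partial inverse problem. If $\Gamma_p(r)>1$, then on some matrix of the class it diverges and no choice of fixed points depends continuously on the weights. For $g$ analytic in $s$, convergence and the inverse results also hold when $\Gamma_p(r)=1$. In particular, on graphs without supports these results hold for the quadratic energy semantics up to in-degree 2, which is optimal, and for the Euler-based semantics up to in-degree 40.

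**Keywords:** Argumentation · Gradual semantics · Inverse problems · Spectral radius

## 1 Introduction

A weighted gradual semantics turns an attack graph [1] and an initial weight for each argument into a vector of *acceptability degrees*. The degrees are usually the limit of an iteration with two ingredients. An *aggregation* combines the degrees of the attackers of an argument into a number $s$, and an *influence function* $g(w,s)$ lowers its weight $w$ accordingly. The weighted h-categorizer, max-based and card-based semantics [2] all use $g(w,s)=w/(1+s)$.

Building on [5], Libman, Oren and Yun [3, 4] studied the passage from degrees back to weights. Their main theorem [3, Theorem 5.3] concerns this influence function with $L^p$ aggregation, $1\le p\le\infty$. It solves the inverse, reflection, projective preference ordering and radiality problems, and gives a sufficient condition for the map from weights to degrees to be a homeomorphism. They also ask how the family of semantics with such properties is characterised. For which influence functions, and on which graphs, does their theorem remain true? How fast does the iteration converge?

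We answer these questions for $L^p$ aggregation, $0<p\le\infty$, and for the monotone, locally Lipschitz influence functions of Definition 3.2. Graphs are grouped by spectral radius. As in [3], attacks may have arbitrary non-negative strengths, and there are no supports. Our contributions are the following.

- We define a *gain* $\Gamma_p(r)$ from $g$ alone. If it is below 1, convergence and all the conclusions of [3, Theorem 5.3] hold up to radius $r$. The same is true at gain 1 when $g$ is analytic in $s$.
- We prove the converse. If the gain exceeds 1, some matrix of radius at most $r$ has a divergent iteration and admits no continuous choice of fixed points.
- We show that a gain below 1 equals the worst-case rate of convergence.
- Under the same hypotheses as in the first item, we solve a *partial* inverse problem, in which some degrees and the remaining weights are prescribed.
- For the family of [3] we obtain the exact worst-case rate and an exact criterion for the homeomorphism property. We also locate the threshold for several semantics outside that family.

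Earlier convergence results are mostly of two kinds. Scaling arguments [6, 2, 7, 3] apply to every graph, but essentially require $s\,g(w,s)$ to increase with $s$. Contraction arguments [8, 9] apply to Lipschitz influence functions and allow supports, but require the in-degree times the Lipschitz constant to be small. Alfano et al. [10] recently refined the second approach using strongly connected components, and gave further criteria based on monotonicity. Wang and Shen [11] obtain convergence on all bipolar graphs by designing new semantics. We interpolate between the two kinds of argument by working with the powers $x^\alpha$ of the degrees. Scaling corresponds to $\alpha=0$ and contraction to $\alpha=1$. Our converse shows that, among criteria based on the radius, the best $\alpha$ loses nothing.

Changing variables before estimating a contraction is a familiar device in the study of correlation decay. The closest work there is that of Sinclair et al. [13], who tune an $\ell_q$ norm to the connective constant to get optimal bounds for the hard-core and monomer-dimer models. The monomer-dimer recursion has the same form as the h-categorizer, and the square-root dependence on the degree in Section 5 is known for that model [12, 13]. What we add is one formula, with a matching converse, for every influence function in our class.

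Section 2 recalls the semantics of interest, and Section 3 defines the inverse problems and the gain. Section 4 states the main theorem. Section 5 applies it to the family of [3], and Section 6 to other semantics. Section 7 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Background

**Definition 2.1 (WAF).** A **weighted argumentation framework** consists of arguments $[n]=\{1,\dots,n\}$, an attack relation on them, and weights $w\in[0,1]^n$. We write $\mathrm{Att}(i)$ for the set of attackers of $i$. The **adjacency matrix** has $a_{ij}=1$ if $j\in\mathrm{Att}(i)$, and $a_{ij}=0$ otherwise.

Each semantics below starts at $x=w$, updates all coordinates simultaneously, and returns the limit if there is one.

**Example 2.2.** The **h-categorizer**, **max-based** and **card-based** semantics [2] replace $x_i$ by, respectively,
$$\frac{w_i}{1+\sum_{j\in \mathrm{Att}(i)}x_j},\qquad \frac{w_i}{1+\max_{j\in \mathrm{Att}(i)}x_j},\qquad \frac{w_i}{1+\theta_i+\theta_i^{-1}\sum_{j\in \mathrm{Att}(i),\,w_j>0}x_j}.$$
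Here $\theta_i$ counts the attackers of positive weight. Terms that range over no attackers are zero.

**Example 2.3.** Put $s_i=\sum_{j\in\mathrm{Att}(i)}x_j$. In the absence of supports, the **quadratic energy** [15] and **Euler-based** [16] semantics replace $x_i$ by, respectively,
$$\frac{w_i}{1+s_i^2}\qquad\text{and}\qquad 1-\frac{1-w_i^2}{1+w_ie^{-s_i}}.$$
Take three arguments of weight 1, each attacking all three. The quadratic energy update exchanges the two constant vectors with entries $(3\pm\sqrt5)/6$. So an extension of [3] to this semantics must restrict the graph.

## 3 Scoring Schemes with a General Influence Function

### 3.1 Scoring schemes and the inverse problems

We use the language of [3]. The spaces of scores and of weights are $X=W=[0,1]^n$, with the coordinatewise order $\preceq$. We write $x\wedge y$ for the coordinatewise product, and $\operatorname{supp}x=\{i:x_i\ne0\}$. A **scoring scheme** is a map $\sigma\colon W\to X$, and $D_\sigma$ is its image. A map $T\colon X\to X$ is a **scoring dynamics** if it has a unique fixed point $\operatorname{fix}(T)$ and every orbit converges to it.

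**Problem 3.1.** We consider the following problems for a scoring scheme $\sigma$.

1. **Inverse.** Give an explicit map $\operatorname{inv}\colon X\to\mathbb R^n$ such that $x\in D_\sigma$ if and only if $\operatorname{inv}(x)\in W$, and $\sigma(\operatorname{inv}(x))=x$ for such $x$.
2. **Reflection.** Is $\sigma$ injective? The **topological** version asks whether it is a homeomorphism onto $D_\sigma$.
3. **Projective preference ordering.** Does every $y\in X$ have a positive multiple in $D_\sigma$?
4. **Radiality.** Is $tD_\sigma\subseteq D_\sigma$ for all $0\le t\le1$?
5. **Partial inverse.** Prescribe $\sigma(w)_i$ for $i$ in a set $S\subseteq[n]$, and $w_i$ for $i\notin S$. Show that at most one $w\in W$ complies, and find it if it exists.

The first four problems are those of [3]. The fifth arises when only some weights are unknown.

### 3.2 Influence functions and their scoring schemes

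**Definition 3.2.** An **influence function** is a continuous map $g\colon[0,1]\times[0,\infty)\to[0,1]$ such that

- (I1) $g(w,0)=w$, and $g(\cdot,s)$ is strictly increasing for each $s$;
- (I2) each $g(w,\cdot)$ is non-increasing, and is locally Lipschitz on $(0,\infty)$;
- (I3) for at least one $w$, we have $g(w,s)<w$ for all $s>0$.

It is **analytic** if each $g(w,\cdot)$ is real-analytic on $(0,\infty)$. It is **multiplicative** if $g(w,s)=w\phi(s)$ with $\phi$ strictly decreasing.

Fix $g$ and $0<p\le\infty$. For a non-negative $n\times n$ matrix $A$ with rows $a_{i,*}$, and for $w\in W$, set
$$f_A(x)_i=\|a_{i,*}\wedge x\|_p,\qquad T_{A,w}(x)_i=g\big(w_i,f_A(x)_i\big).$$
The **standard sequence** is $x^{(k)}=T_{A,w}^k(w)$. If it converges to $x^*$, its **rate** is $\limsup_k\|x^{(k)}-x^*\|_\infty^{1/k}$. No other starting point has a larger rate (Lemma B.3).

To include the card-based semantics, we let the matrix and a rescaling of the weights depend on which weights vanish.

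**Definition 3.3.** **Attack data** assign to each $I\subseteq[n]$ a non-negative matrix $A^I$ and a vector $\mu^I\in(0,1]^n$. When the maps involved are scoring dynamics, the associated scoring scheme is
$$\sigma(w)=\operatorname{fix}\big(T_{A^I,\,\mu^I\wedge w}\big),\qquad I=\operatorname{supp}w.$$
The data are **coherent** if $\mu^I_i=\mu^{[n]}_i$ and $a^I_{ij}=a^{[n]}_{ij}$ whenever $i,j\in I$.

A single matrix $A$ gives coherent data, with $A^I=A$ and $\mu^I=\bar1=(1,\dots,1)$. The $(L^p,\lambda,\mu,A)$-based schemes of [3] arise from $g=w/(1+s)$ and $p\ge1$, the rows of $A^I$ being $\lambda^I(a_{i,*})$. Constant $\lambda$ and $\mu$ give coherent data.

### 3.3 Radius and gain

**Definition 3.4.** The **radius** of $A$ is
$$r_p(A)=\inf\{t>0:\ f_A(v)\preceq tv\text{ for some }v\in(0,\infty)^n\}.$$
The radius of attack data is $\max_I r_p(A^I)$.

By the Collatz–Wielandt formula [14], for finite $p$ the number $r_p(A)^p$ is the spectral radius of the matrix $(a_{ij}^p)$. Likewise, $r_\infty(A)$ is the largest geometric mean of the entries along a cycle. Taking $v=\bar1$ gives $r_p(A)\le\max_i\|a_{i,*}\|_p$. In particular, for an adjacency matrix $r_1(A)$ is at most the maximum in-degree.

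**Definition 3.5.** Let $Z$ be the set of $(w,s)\in(0,1]\times(0,\infty)$ at which $\partial_sg$ exists and is negative. The **elasticity** of $g$ is $\eta=-s\,\partial_sg/g$. For real $\alpha\ge0$ put
$$C_\alpha=\sup_{(w,s)\in Z}\ \eta(w,s)\left(\frac{g(w,s)}{s}\right)^{\alpha}\in(0,\infty].$$
With $P=[0,p]\cap\mathbb R$, the **gain** at radius $r>0$ is
$$\Gamma_p(r)=\min_{\alpha\in P}\ r^\alpha C_\alpha .$$

The minimum exists by Lemma B.1. For $\alpha>0$, $C_\alpha$ is the Lipschitz constant of $g^\alpha$ as a function of $s^\alpha$, uniformly in $w$.

**Example 3.6 (Example 2.3 cont.).** For $g=w/(1+s^2)$ we have $C_0=2$, so scaling gives nothing. The ordinary Lipschitz constant $C_1=3\sqrt3/8$ handles radii up to about $1.54$. The intermediate value $C_{1/2}=2^{-1/2}$ gives $\Gamma_1(2)\le1$.

## 4 Solving Inverse Problems up to the Threshold

We can now state the main result.

**Theorem 4.1.** *Let $g$ be an influence function, $0<p\le\infty$ and $r>0$.*

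**(a)** *Suppose that $\Gamma_p(r)<1$, or that $\Gamma_p(r)=1$ and $g$ is analytic. Then $T_{A,w}$ is a scoring dynamics for all $w$ whenever $r_p(A)\le r$. The scheme of any attack data of radius at most $r$ solves the inverse, reflection, projective preference ordering, radiality and partial inverse problems. It solves the topological reflection problem if the data are coherent. For multiplicative $g$, coherence is also necessary for this.*

**(b)** *Suppose that $\Gamma_p(r)>1$. Then there are $n$, a non-negative matrix $A$ with $r_p(A)\le r$, and $w\in(0,1)^n$ such that $T_{A,w}$ has at least two fixed points and the standard sequence diverges. Moreover, no continuous $\sigma\colon W\to X$ satisfies $T_{A,w'}(\sigma(w'))=\sigma(w')$ for all $w'\in W$.*

**(c)** *Suppose that $\Gamma_p(r)<1$. Then the supremum of the rate, over all $n$, all $w$ and all $A$ with $r_p(A)\le r$, equals $\Gamma_p(r)$.*

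The inverse in (a) is as follows. Extend $g$ by $g(w,s)=w\,g(1,s)$ for $w>1$, and let $h(\cdot,s)$ be the inverse of the bijection $g(\cdot,s)$ of $[0,\infty)$. With $I=\operatorname{supp}x$,
$$\operatorname{inv}(x)_i=\frac{h\big(x_i,f_{A^I}(x)_i\big)}{\mu^I_i}.\tag{1}$$
For multiplicative $g$ we have $h(y,s)=y/\phi(s)$.

For analytic $g$, the theorem makes three statements equivalent:

- $\Gamma_p(r)\le1$;
- the semantics converges and solves all the problems on every matrix of radius at most $r$;
- every such matrix admits a continuous choice of fixed points.

These statements concern the whole class. An individual matrix beyond the threshold may still behave well.

Next we characterise the influence functions that need no restriction on the graph. That the condition below suffices for convergence is essentially due to Amgoud and Doder [7].

**Corollary 4.2.** *Fix $g$ and $p$. The map $T_{A,w}$ is a scoring dynamics for all $n$, $A$ and $w$ if and only if $s\mapsto s\,g(w,s)$ is strictly increasing for each $w\in(0,1]$. In that case the conclusions of Theorem 4.1(a) hold for all attack data.*

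The function $g=w/\max(1+s,2s)$ has $\Gamma_p(r)\le C_0=1$ for every $r$, yet it violates this condition. Hence analyticity cannot simply be dropped from Theorem 4.1(a).

For multiplicative $g$ the weights can be absorbed into the matrix. For finite $p$ the threshold is then sharp even for ordinary WAFs.

**Proposition 4.3.** *Let $g$ be multiplicative. Under the hypothesis of Theorem 4.1(a), $T_{A,w}$ is a scoring dynamics, with rate at most $\Gamma_p(r)$, whenever $r_p(A\operatorname{diag}w)\le r$. If $\Gamma_p(r)>1$ and $p<\infty$, there are an adjacency matrix $A$ and weights $w$ such that $r_p(A\operatorname{diag}w)\le r$ and $T_{A,w}$ has at least two fixed points.*

## 5 $(L^p,\lambda,\mu,A)$-based Scoring Schemes Revisited

In this section $g(w,s)=w/(1+s)$ and $1\le p\le\infty$. Define
$$\gamma(r)=\frac{\sqrt{1+4r}-1}{\sqrt{1+4r}+1}.$$

**Theorem 5.1.** *We have $\Gamma_p(r)=\gamma(r)<1$ for every $r>0$.*

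*Suppose in addition that $\sigma$ is the scheme of a single matrix whose rows have $L^p$-norm at most $r$. Put $\alpha=(1+4r)^{-1/2}$ and $d_\alpha(x,y)=\max_i|x_i^\alpha-y_i^\alpha|$. Then, for all $k$ and all $w,w'\in W$,*
$$\|x^{(k)}-\sigma(w)\|_\infty\le\sqrt{1+4r}\;\gamma(r)^k,$$
$$\tfrac14\,d_\alpha(w,w')\le d_\alpha\big(\sigma(w),\sigma(w')\big)\le\tfrac{1+\sqrt{1+4r}}2\,d_\alpha(w,w').$$

Thus Theorem 4.1 contains [3, Theorem 5.3]. For large $r$, accuracy $\varepsilon$ is reached in $O(\sqrt r\log(r/\varepsilon))$ steps, whereas the convergence proof in [3] yields $O(r\log(1/\varepsilon))$. The last display quantifies topological reflection with constants independent of $n$.

**Corollary 5.2.** *The worst-case rate is $\gamma(\Delta)$ for the h-categorizer on WAFs of in-degree at most $\Delta\ge1$. Over all WAFs it is $(3-\sqrt5)/2$ for the max-based semantics and $3-2\sqrt2$ for the card-based semantics. The card-based scheme of a graph solves the topological reflection problem if and only if every attack is a self-attack.*

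The last case is left undecided in [3].

## 6 Other Gradual Semantics

We now take $p=1$. All the influence functions in this section are analytic, so Theorem 4.1(a) applies exactly when $\Gamma_1(r)\le1$.

### 6.1 The quadratic energy semantics and its relatives

**Proposition 6.1.** *For each function in the table, $\Gamma_1(r)\le1$ if and only if $r\le R$.*

| $g(w,s)$ | $R$ |
|---|---|
| $w/(1+s^q)$, $1<q\le3$ | $q\,(q-1)^{-1-1/q}$ |
| $w/(1+s^q)$, $q\ge3$ | $4q\,(q-1)^{-1+1/q}(q+1)^{-1-1/q}$ |
| $we^{-s}$ | $e$ |

For $q=2$ we get $R=2$. The quadratic energy semantics therefore converges and solves all our problems on every attack graph of spectral radius at most 2. This includes all graphs of in-degree at most 2, and Example 2.3 rules out in-degree 3. The guarantee of [8] is in-degree 1. The absence of supports matters here, since with supports divergence occurs at in-degree 2 [9].

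### 6.2 The Euler-based semantics

**Proposition 6.2.** *For $g(w,s)=1-(1-w^2)/(1+we^{-s})$ we have $\Gamma_1(r)\le\big(r/(2e^3)\big)^{1/4}$ and $\Gamma_1(47.5)>1$.*

Since $2e^3>40$, this semantics converges and solves all our problems on every attack graph of in-degree at most 40. For arbitrary weights the guarantee of [8, 9], which also allows supports, reaches in-degree 4.

## 7 Conclusions

For $L^p$ aggregation and the influence functions of Definition 3.2, the gain locates the radius at which convergence and continuous dependence on the weights break down. When it is below 1, it is the worst-case rate and the inverse problems are solved. The family of Libman, Oren and Yun is one whose gain stays below 1 at every radius.

At gain exactly 1, non-analytic influence functions need a finer test. We have also not determined the exact threshold on adjacency matrices for non-multiplicative $g$, or treated graphs with supports. These are natural directions for further work.

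## Appendix A: List of symbols

| Symbol | Meaning |
|---|---|
| $X$, $W$, $D_\sigma$ | scores, weights, image of the scheme $\sigma$ |
| $g$, $h$ | influence function and its inverse in the weight |
| $f_A$, $T_{A,w}$ | aggregation and update |
| $A^I$, $\mu^I$ | attack data for the support $I$ |
| $r_p(A)$ | radius |
| $Z$, $\eta$ | points where $g$ has negative slope in $s$, and the elasticity |
| $P$, $C_\alpha$, $\Gamma_p(r)$ | admissible exponents, their constants, and the gain |

## Appendix B: Proofs

Powers and absolute values of vectors are taken coordinatewise. The map $f_A$ is continuous, order preserving and positively homogeneous on $[0,\infty)^n$. Hence $T_{A,w}$ is continuous and order reversing, and $T_{A,w}(0)=w$. By (I1) and (I2), $g(w,s)>0$ if and only if $w>0$.

For fixed $r$, let $(*_\alpha)$ denote the statement that, for all $w\in(0,1]$ and $0\le s<t$,
$$\begin{cases}g(w,s)^\alpha-g(w,t)^\alpha<r^{-\alpha}(t^\alpha-s^\alpha)&\text{if }\alpha>0,\\ s\,g(w,s)<t\,g(w,t)&\text{if }\alpha=0.\end{cases}$$

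**Lemma B.1.**

1. *The ratio $g(w,s)/s$ is unbounded on $Z$, and the minimum defining $\Gamma_p(r)$ is attained.*
2. *Let $C_\alpha<\infty$ and $w>0$. Put $F(s)=g(w,s)^\alpha+C_\alpha s^\alpha$ if $\alpha>0$, and $F(s)=s^{C_0}g(w,s)$ if $\alpha=0$. Then $F$ is non-decreasing on $[0,\infty)$. It is strictly increasing if $g$ is analytic.*
3. *Under the hypothesis of Theorem 4.1(a), $(*_\alpha)$ holds for some $\alpha\in P$.*

*Proof.* (1) Take $w$ as in (I3). On every interval $(0,\varepsilon)$ the function $g(w,\cdot)$ is locally Lipschitz and non-constant, so it has a negative derivative somewhere. Also $g(w,s)/s\to\infty$ as $s\to0$. This proves the first claim.

The function $\alpha\mapsto r^\alpha C_\alpha$ is a supremum of continuous functions, hence lower semicontinuous. It tends to infinity with $\alpha$, because some point of $Z$ has $rg/s>1$. So it attains its minimum on $P$.

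(2) The function $F$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Almost everywhere its derivative is
$$\alpha s^{\alpha-1}\big(C_\alpha-\eta\,(g/s)^\alpha\big)\qquad\text{or}\qquad s^{C_0-1}g\,(C_0-\eta),$$
respectively, and both are non-negative. Moreover $F$ is not constant on $(0,\infty)$: it is unbounded if $\alpha>0$, and it is positive with limit 0 at $s=0$ if $\alpha=0$. If $F$ is analytic, it is therefore constant on no interval.

(3) Take a minimising $\alpha$. If $\Gamma_p(r)<1$, then $C_\alpha<r^{-\alpha}$, and monotonicity of $F$ gives $(*_\alpha)$. If $\Gamma_p(r)=1$, then $C_\alpha=r^{-\alpha}$, and strict monotonicity gives it. ∎

**Lemma B.2.**

1. *Let $\alpha\in P$ be positive, let $x,y\in X$, and put $d=|x^\alpha-y^\alpha|^{1/\alpha}$. Then $|f_A(x)^\alpha-f_A(y)^\alpha|\preceq f_A(d)^\alpha$.*
2. *If $d\succeq0$ is non-zero and $f_A(d)_i>rd_i$ for all $i\in\operatorname{supp}d$, then $r_p(A)>r$.*

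*Proof.* (1) We have $f_A(x)_i^\alpha=\|a_{i,*}^\alpha\wedge x^\alpha\|_{p/\alpha}$ and $p/\alpha\ge1$. The claim is the triangle inequality for this norm.

(2) Choose $r'>r$ with $f_A(d)\succeq r'd$. Suppose that $f_A(v)\preceq tv$ with $v$ positive. Rescale $v$ so that $d\preceq v$, with equality in some coordinate $i$. Then $r'v_i\le f_A(d)_i\le f_A(v)_i\le tv_i$, so $t\ge r'$. ∎

The next lemma is standard; see [6, 3, 10].

**Lemma B.3.** *Let $T\colon X\to X$ be continuous and order reversing, and let $u^{(k)}=T^k(0)$. The even terms increase to a limit $x$ and the odd terms decrease to a limit $y$, with $x\preceq y$, $T(x)=y$ and $T(y)=x$. For $k\ge1$, every point of $T^k(X)$ lies between $u^{(k-1)}$ and $u^{(k)}$. Consequently $T$ is a scoring dynamics if and only if $x=y$, that is, if and only if $u^{(k)}$ converges.*

*Proof.* Apply $T$ repeatedly to the inequalities $u^{(0)}\preceq u^{(2)}$ and $u^{(0)}\preceq T(z)\preceq u^{(1)}$, where $z\in X$. Then pass to the limit. ∎

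**Proposition B.4.** *Suppose that $(*_\alpha)$ holds for some $\alpha\in P$, and that $r_p(A)\le r$. Let $T$ be obtained from $T_{A,w}$ by replacing some of its components, possibly none, by constants in $[0,1]$. Then $T$ is a scoring dynamics.*

*Proof.* Take $x\preceq y$ from Lemma B.3, and suppose that $J=\{i:x_i<y_i\}$ is non-empty. Put $s=f_A(x)$ and $t=f_A(y)$. For $i\in J$ the $i$th component of $T$ is not constant, so
$$w_i>0,\qquad y_i=g(w_i,s_i),\qquad x_i=g(w_i,t_i),\qquad s_i<t_i.$$

If $\alpha>0$, let $d=(y^\alpha-x^\alpha)^{1/\alpha}$, whose support is $J$. By $(*_\alpha)$ and Lemma B.2(1),
$$d_i^\alpha<r^{-\alpha}(t_i^\alpha-s_i^\alpha)\le r^{-\alpha}f_A(d)_i^\alpha\qquad(i\in J).$$
Lemma B.2(2) gives $r_p(A)>r$, a contradiction.

If $\alpha=0$, note that each component of $T$ is either always positive or always zero. So $x$ and $y$ have the same support. Choose $i\in J$ to maximise $\beta=y_i/x_i$. Then $y\preceq\beta x$, so $t_i\le\beta s_i$, and hence $t_ix_i\le s_iy_i$. This contradicts $(*_0)$. ∎

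**Proof of Theorem 4.1(a).** Convergence follows from Lemma B.1(3) and Proposition B.4. The rest of the proof uses only the conclusion of that proposition. The first two steps adapt the arguments of [3].

*Inverse and reflection.* Both $\sigma$ and the map (1) preserve supports. Let $w\in W$, $x\in X$ and $I=\operatorname{supp}x$. By uniqueness of fixed points, $\sigma(w)=x$ holds if and only if $\operatorname{supp}w=I$ and $x_i=g(\mu_i^Iw_i,f_{A^I}(x)_i)$ for all $i$. This is equivalent to $w=\operatorname{inv}(x)$, which solves both problems. It also shows that
$$x\in D_\sigma\iff x_i\le g\big(\mu^I_i,f_{A^I}(x)_i\big)\ \text{ for all }i.\tag{2}$$

*Projective preference ordering and radiality.* For each $I$, the upper bound in (2) tends to $\mu^I_i>0$ as $x\to0$. So $D_\sigma$ contains a neighbourhood of 0 in $X$. Lowering $x$ without changing its support preserves the inequalities in (2). These two facts solve the two problems.

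*Partial inverse.* Let the prescribed degrees be $\xi_i$ for $i\in S$, and the prescribed weights be $\omega_i$ for $i\notin S$. Let $I$ be the set of indices whose prescribed value is positive. Define
$$T(x)_i=\xi_i\quad(i\in S),\qquad T(x)_i=g\big(\mu^I_i\omega_i,f_{A^I}(x)_i\big)\quad(i\notin S).$$
By Proposition B.4, the iterates of $T$ converge to its unique fixed point $x$, and $x$ has support $I$. Any solution $w$ has support $I$, and $\sigma(w)$ is then fixed by $T$. Hence $w=\operatorname{inv}(x)$. Conversely, $\operatorname{inv}(x)_i=\omega_i$ for $i\notin S$. So $\operatorname{inv}(x)$ is a solution precisely when it lies in $W$.

*Topological reflection.* Let $\sigma^\circ$ be the scheme that uses $A^{[n]}$ and $\mu^{[n]}$ for every support. Its graph is the solution set of a continuous equation in the compact space $W\times X$, so $\sigma^\circ$ is continuous. Being injective on a compact space, it is a homeomorphism onto its image.

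Suppose the data are coherent. For $w$ of support $I$, the updates defining $\sigma(w)$ and $\sigma^\circ(w)$ agree on vectors of support $I$. Hence $\sigma=\sigma^\circ$.

Conversely, let $g=w\phi(s)$ be multiplicative and let $\sigma$ be continuous. The maps $\sigma$ and $\sigma^\circ$ agree on the dense set $(0,1]^n$, so they are equal. Every sufficiently small $x$ of support $I$ equals $\sigma(w)$ for some $w$ of support $I$. Comparing the two fixed-point equations gives
$$\mu^I_i\,\phi\big(f_{A^I}(x)_i\big)=\mu_i^{[n]}\,\phi\big(f_{A^{[n]}}(x)_i\big)\qquad(i\in I).$$
Letting $x\to0$ yields $\mu^I_i=\mu^{[n]}_i$. As $\phi$ is injective, it follows that $f_{A^I}(x)_i=f_{A^{[n]}}(x)_i$. Now fix $j\in I$ and let all coordinates other than $x_j$ tend to 0. We obtain $a^I_{ij}=a^{[n]}_{ij}$. ∎

For the lower bounds we first exchange the minimum and the supremum in the definition of the gain. We then realise the result on a cycle.

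**Lemma B.5.** *Let $0<c<\Gamma_p(r)$. There are an even $m\ge2$ and points $z_i=(w_i,s_i)\in Z$, $1\le i\le m$, with the following property. If $E$ and $Q$ are the geometric means of the numbers $\eta(z_i)$ and $s_i/g(z_i)$ respectively, then $E\,(r/Q)^\alpha>c$ for all $\alpha\in P$.*

*Proof.* For $z=(w,s)\in Z$ consider the affine function
$$\ell_z(\alpha)=\log\frac{\eta(z)}c+\alpha\log\frac{r\,g(z)}s.$$
It suffices to find a convex combination of these functions, with rational coefficients, that is positive on $P$. Repeating points according to an even common denominator then gives the lemma.

Since $c<\Gamma_p(r)$, the relatively open sets $U_z=\{\alpha\in P:\ell_z(\alpha)>0\}$ cover $P$. If one of them equals $P$ we are done, so assume that none does. Then each non-empty $U_z$ comes from a function of non-zero slope. Let $U^-$ and $U^+$ be the unions of the $U_z$ with negative and positive slope, respectively.

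We have $0\in U^-$. If $p<\infty$, then $p\in U^+$. If $p=\infty$, then $U^+\neq\emptyset$ by Lemma B.1(1). As $P$ is connected, $U^-$ and $U^+$ meet.

So there are functions $\ell_z$ of negative slope and $\ell_{z'}$ of positive slope that are positive at a common point. Their convex combination of slope zero is a positive constant. Increase the coefficient of $\ell_{z'}$ slightly, to a rational number. The resulting convex combination is positive at 0 and has positive slope, so it is positive on $P$. ∎

**Construction B.6.** Given $0<c<\Gamma_p(r)$, take the points of Lemma B.5. If $p<\infty$, put $\tau=\min\{1,(r/Q)^p\}$. If $p=\infty$, the lemma forces $Q\le r$, and we put $\tau=1$. In both cases
$$E\tau>c,\qquad Q\tau^{1/p}\le r.$$

Arrange arguments $1,\dots,m$ in a cycle, reading the index 0 as $m$, and give them the weights $w_i$. Add an unattacked argument $m+1$ of weight 1. Put $x_i=g(z_i)$ for $i\le m$, and $x_{m+1}=1$. For $i\le m$ define
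$$a_{i,i-1}=\tau^{1/p}s_i/x_{i-1},\qquad a_{i,m+1}=(1-\tau)^{1/p}s_i,$$
with $a_{i,m+1}=0$ when $p=\infty$. All other entries are zero.

Then $f_A(x)_i=s_i$ for $i\le m$, so $x$ is a fixed point of $T_{A,w}$. The only cycle has geometric mean $Q\tau^{1/p}$, so $r_p(A)=Q\tau^{1/p}\le r$. Since $\eta(z_m)>0$, we have $0<x_m<w_m\le1$.

For $w'\in W$ define the return map $H_{w'}\colon[0,1]\to[0,1]$, $y\mapsto y'$, as follows. Start with the value $y$ at argument $m$. For $i=1,\dots,m$ in turn, apply
$$y\longmapsto g\big(w_i',\ \|(a_{i,i-1}\,y,\ a_{i,m+1}w'_{m+1})\|_p\big),\tag{3}$$
and let $y'$ be the result. This map is continuous in $(w',y)$. It is non-decreasing in $y$, because $m$ is even. Its fixed points are exactly the $m$th coordinates of the fixed points of $T_{A,w'}$.

For $w'=w$, the map (3) sends $x_{i-1}$ to $x_i$. In logarithmic coordinates its derivative there is $-\tau\eta(z_i)$. By the chain rule, $H=H_w$ satisfies
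$$H(x_m)=x_m,\qquad H'(x_m)=(E\tau)^m>c^m.\tag{4}$$

**Proof of Theorem 4.1(b).** Apply Construction B.6 with $c=1$, and let $n=m+1$. By (4) there are $0<y_-<x_m<y_+<1$ with $H(y_-)<y_-$ and $H(y_+)>y_+$. These strict inequalities persist for the weights $\tilde w=(1-\varepsilon)w\in(0,1)^n$ when $\varepsilon>0$ is small.

By the intermediate value theorem, $H_{\tilde w}$ has one fixed point in $[0,y_-)$ and another in $(y_+,1]$. So $T_{A,\tilde w}$ has two fixed points. By Lemma B.3 its standard sequence diverges.

For the last assertion, put $\operatorname{inv}(x)_i=h(x_i,f_A(x)_i)$. This map is continuous, and $x$ is fixed by $T_{A,w'}$ if and only if $\operatorname{inv}(x)=w'$. The set
$$\Omega=\operatorname{inv}^{-1}\big((0,1)^n\big)=\{x\in(0,1)^n:\ x_i<g(1,f_A(x)_i)\text{ for all }i\}$$
is open in $\mathbb R^n$. It contains every positive vector that lies below one of its points. Any two of its points are therefore joined within $\Omega$ to their coordinatewise minimum, so $\Omega$ is connected.

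Suppose that $\sigma$ is a continuous choice of fixed points. Then $\operatorname{inv}\circ\,\sigma$ is the identity, so $\sigma$ is injective. By Brouwer's invariance of domain, a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image. Thus
$$\sigma\big((0,1)^n\big)=\{x\in\Omega:\ \sigma(\operatorname{inv}(x))=x\}$$
is open, and the right-hand side shows that it is closed in $\Omega$. So it equals $\Omega$, and $\operatorname{inv}$ is injective on $\Omega$. This contradicts the existence of two fixed points of $T_{A,\tilde w}$. ∎

**Proof of Theorem 4.1(c).** *Upper bound.* Let $\alpha$ be a minimiser, let $r_p(A)\le r$, and put $x^*=\operatorname{fix}(T_{A,w})$. We may assume $w\ne0$. All the vectors $x^{(k)}$ and $x^*$ have support $I=\operatorname{supp}w$.

If $\alpha>0$, let $d^{(k)}=|(x^{(k)})^\alpha-(x^*)^\alpha|^{1/\alpha}$. Lemmas B.1(2) and B.2(1) give
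$$d^{(k+1)}\preceq C_\alpha^{1/\alpha}f_A(d^{(k)}).$$
For $t>r$ choose $v\succeq\bar1$ with $f_A(v)\preceq tv$. By induction, $(d_i^{(k)})^\alpha\le(t^\alpha C_\alpha)^kv_i^\alpha$. For $i\in I$ the map $y\mapsto y^\alpha$ is bi-Lipschitz near $x_i^*>0$. So the rate is at most $t^\alpha C_\alpha$. Now let $t$ decrease to $r$.

If $\alpha=0$, use Thompson's metric [14], and put $\delta_k=\max_{i\in I}|\log(x_i^{(k)}/x^*_i)|$. Homogeneity and monotonicity give
$$e^{-\delta_k}f_A(x^*)\preceq f_A(x^{(k)})\preceq e^{\delta_k}f_A(x^*).$$
Lemma B.1(2) then gives $\delta_{k+1}\le C_0\delta_k$. So the rate is at most $C_0$.

*Lower bound.* Apply Construction B.6 with any $0<c<\Gamma_p(r)$. By part (a), the standard sequence converges to the fixed point $x$ of the construction. The numbers $y_k=x^{(km)}_m$ satisfy $y_0=w_m>x_m$ and $y_{k+1}=H(y_k)$.

Since $H$ is non-decreasing and $H'(x_m)>0$, we have $y_k>x_m$ for all $k$. Hence
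$$\frac{y_{k+1}-x_m}{y_k-x_m}\longrightarrow H'(x_m)>c^m,$$
and the rate exceeds $c$. ∎

**Proof of Corollary 4.2.** The stated condition is $(*_0)$, which does not involve $r$. If it holds, Proposition B.4 and the proof of Theorem 4.1(a) apply at every radius.

Suppose it fails for some $w>0$. The function $s\,g(w,s)$ is continuous, vanishes at 0 and is positive elsewhere. So there are $0<s<t$ with $s\,g(w,s)=t\,g(w,t)$. Take one argument of weight $w$ that attacks itself with strength $s/g(w,t)=t/g(w,s)$. The update exchanges the distinct numbers $g(w,s)$ and $g(w,t)$. ∎

**Proof of Proposition 4.3.** For multiplicative $g$ we have
$$T_{A,w}(w\wedge y)=w\wedge T_{A\operatorname{diag}w,\,\bar1}(y).$$
So the standard sequence of $T_{A,w}$ is $w$ times that of $T_{A\operatorname{diag}w,\,\bar1}$. The first claim follows from Theorem 4.1(a), (c) and Lemma B.3. (When the gain is 1, the bound on the rate is trivial.)

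For the second claim, take $A$ and $w$ from Theorem 4.1(b), and an integer $N\ge\max a_{ij}^p$. Create an argument $(i,j,k)$ for each pair with $a_{ij}>0$ and each $k\in[N]$. Give it the weight $a_{ij}w_jN^{-1/p}\le1$, and let its attackers be all the arguments $(j,l,k')$. Call the resulting adjacency matrix and weights $A'$ and $w'$.

Given a fixed point $x$ of $T_{A,w}$, put $x'_{(i,j,k)}=a_{ij}x_jN^{-1/p}$. Then $f_{A'}(x')_{(i,j,k)}=f_A(x)_j$, so $x'$ is fixed by $T_{A',w'}$. The two fixed points of $T_{A,w}$ differ at argument $m$, which attacks argument 1. They therefore give different vectors $x'$.

Finally, suppose $f_A(v)\preceq tv$ with $v$ positive, and put $v'_{(i,j,k)}=v_j$. Then
$$f_{A'\operatorname{diag}w'}(v')_{(i,j,k)}=f_A(w\wedge v)_j\le tv_j.$$
Hence $r_p(A'\operatorname{diag}w')\le r_p(A)\le r$. ∎

The remaining proofs use one computation. Let $g=w/(1+s^q)$ and $u=s^q/(1+s^q)\in(0,1)$. Then
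$$\eta=qu,\qquad \eta\,(g/s)^\alpha=q\,w^\alpha\,u^{1-\alpha/q}(1-u)^{\alpha(1+1/q)}.\tag{5}$$
For $0<\alpha<q$, this is largest at $w=1$ and $u=(1-\alpha/q)/(1+\alpha)$.

**Proof of Theorem 5.1.** Take $q=1$ and $\alpha=(1+4r)^{-1/2}\in P$ in (5). At the maximiser, $\eta=u=\gamma(r)$ and $s/g=u/(1-u)^2=r$. Thus $r^\alpha C_\alpha=\gamma(r)$. The same point shows that $r^\beta C_\beta\ge\gamma(r)$ for every $\beta\ge0$. So $\Gamma_p(r)=\gamma(r)$.

Now let the rows of $A$ have norm at most $r$. Lemmas B.2(1) and B.1(2) give
$$d_\alpha\big(f_A(x),f_A(y)\big)\le r^\alpha d_\alpha(x,y),\qquad d_\alpha\big(T_{A,w}(x),T_{A,w}(y)\big)\le\gamma(r)\,d_\alpha(x,y).$$
On $X$ we have $d_\alpha\le1$ and $\|x-y\|_\infty\le d_\alpha(x,y)/\alpha$. The error bound follows.

Put $x=\sigma(w)$ and $x'=\sigma(w')$. Since $d_\alpha(T_{A,w}(x'),T_{A,w'}(x'))\le d_\alpha(w,w')$, we obtain
$$d_\alpha(x,x')\le\gamma(r)\,d_\alpha(x,x')+d_\alpha(w,w').$$
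This is the upper estimate, because $1/(1-\gamma(r))=(1+\sqrt{1+4r})/2$.

For the lower estimate, write $w_i^\alpha=x_i^\alpha(1+s_i)^\alpha$ with $s_i=f_A(x)_i\le r$, and likewise for $w'$. Concavity gives $|(1+s)^\alpha-(1+t)^\alpha|\le|s^\alpha-t^\alpha|$. Hence
$$d_\alpha(w,w')\le\big((1+r)^\alpha+r^\alpha\big)\,d_\alpha(x,x').$$
Since $\log(1+r)\le\sqrt r\le1/(2\alpha)$, the factor is at most $2\sqrt e<4$. ∎

**Proof of Corollary 5.2.** The h-categorizer has $p=1$ and radius at most $\Delta$. The max-based semantics has $p=\infty$ and radius at most 1.

The card-based semantics has $p=1$ and the following data. Put $\theta_i=|\mathrm{Att}(i)\cap I|$ and $\mu^I_i=1/(1+\theta_i)$. The non-zero entries of $A^I$ are $a^I_{ij}=1/(\theta_i(1+\theta_i))$ for $j\in\mathrm{Att}(i)\cap I$. Let $M=\operatorname{diag}(\mu^I\wedge w)$. The row sums of $MA^I$ are at most $1/4$, and $A^IM$ has the same spectral radius as $MA^I$.

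Theorem 5.1 and Proposition 4.3 now bound the three rates by $\gamma(\Delta)$, $\gamma(1)=(3-\sqrt5)/2$ and $\gamma(1/4)=3-2\sqrt2$.

To attain these bounds, give every argument weight 1. For the h-categorizer use $\Delta$ arguments, each attacking all $\Delta$. For the other two semantics use one self-attacking argument. Up to rescaling, the iteration becomes $y\mapsto1/(1+ry)$ with $r=\Delta$, $1$ or $1/4$. This map is injective, the iteration does not start at its fixed point, and its derivative there is $-\gamma(r)$. So the rate is $\gamma(r)$.

If all attacks are self-attacks, the card-based data are coherent. If some $j\ne i$ attacks $i$, then $\mu_i^{\{i\}}\ne\mu_i^{[n]}$. Theorem 4.1(a) gives the last claim. ∎

**Proof of Proposition 6.1.** In each case we choose $\alpha$ and locate the point at which $C_\alpha$ is attained.

- For $1<q\le3$, take $\alpha=(q-1)/2$. By (5) the maximiser has $u=1/q$, so $\eta=1$ and $g/s=1/R$.
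- For $q\ge3$, take $\alpha=1$. The maximiser has $u=(q-1)/(2q)$, so $\eta=(q-1)/2\ge1$ and $\eta g/s=1/R$.
- For $we^{-s}$, we have $\eta=s$. Take $\alpha=1/2$. The maximiser is $w=s=1$, where $\eta=1$ and $g/s=1/e$.

In each case $C_\alpha=R^{-\alpha}$, so $\Gamma_1(r)\le1$ for $r\le R$.

In each case the maximiser also satisfies $\eta\ge1$ and $\eta g/s=1/R$. For $r>R$ and $0<\beta\le1$ this gives
$$r^\beta C_\beta\ge\eta^{1-\beta}(r/R)^\beta>1.$$
Finally $C_0$ equals $q$ or $\infty$, so it too exceeds 1. As the minimum is attained, $\Gamma_1(r)>1$. ∎

**Proof of Proposition 6.2.** With $u=e^{-s}$ we have
$$g=\frac{w(w+u)}{1+wu},\qquad \eta=\frac{su(1-w^2)}{(w+u)(1+wu)}.$$
Discarding the factor $(1-w^2)^4/(1+wu)^5\le1$ gives
$$\frac{\eta^4g}{s}\le s^3e^{-2s}\cdot\frac{wu^2}{(w+u)^3}\le\frac{27}{8e^3}\cdot\frac4{27}=\frac1{2e^3}.$$
So $C_{1/4}\le(2e^3)^{-1/4}$, which is the first claim.

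At $(w,s)=(0.1,1.5)$ we have $\eta>1.003$ and $g>0.0316$, so $47.5\,g/s>1$. Therefore $47.5^\alpha C_\alpha>1.003$ for every $\alpha\in[0,1]$. ∎
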